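# Private Synthetic Data from a KL-Consistent Generator Can Be Analysed as Real for Almost All of Arbitrarily Many Smooth Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data from a generative model can be debiased for one pre-specified analysis. A public release must serve many analyses and remain private. We consider a finite catalogue of analyses, fixed in advance but of unrestricted size, each a smooth function of bounded sample means. The generator is arbitrary, is independent of the $n$ records used for debiasing, and has a known bound $\bar\kappa$ on its Kullback–Leibler (KL) error. For a bounded Gaussian differential privacy budget $\varepsilon$ and $\bar\kappa=o(\varepsilon^2)$, we construct $n$ private synthetic records that can be coupled with a genuine i.i.d. sample of size $n$. The two datasets share all but $o(n)$ records in expectation, and their sample means differ by $o(n^{-1/2})$ in root mean square over the catalogue. Uncorrected Wald intervals that are valid on real data therefore remain asymptotically valid, with real-data length, for all but a vanishing fraction of the analyses. At a fixed budget the generator may converge arbitrarily slowly. When $n\varepsilon^2\to\infty$, we also prove that no private method can give this guarantee for all catalogues unless $\bar\kappa=o(\varepsilon^2)$. Exceptional analyses are unavoidable for some catalogues of size a constant times $n\varepsilon^2$. The results are statistical, and we do not bound running time.

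## 1 Introduction

A synthetic dataset is most useful when its recipients can run their usual software on it and trust the output. Data sampled from deep generative models do not have this property. The generator's error typically exceeds the sampling error, and confidence intervals undercover (Decruyenaere et al., 2024a).

Decruyenaere et al. (2024b) showed how to remove the leading error for a given parameter, by shifting the generated data until the corresponding influence curve equation holds. The standard error is then inflated by $\sqrt{1+m/n}$, where $m$ is the synthetic sample size. Their argument generally needs the generator to converge faster than $n^{-1/4}$. They leave open how to debias for many parameters simultaneously, how to incorporate differential privacy, and how to split the sample efficiently. They suggest that reweighting might relax the rate condition and serve several analyses.

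Serving many analyses seems to conflict with privacy. Debiasing aims to reproduce the original estimates up to $o(n^{-1/2})$, and on the order of $n$ estimates of that accuracy can suffice to reconstruct the confidential data (Dinur and Nissim, 2003). Kulynych et al. (2026) conclude that private synthetic data cannot guarantee validity for too many analyses. Valid inference, however, only needs the synthetic data to reproduce the estimates of *some* genuine sample from the population. We show that this weaker goal can be reached far beyond the reconstruction limit, and we determine how good the generator has to be.

**Related work.** Combining rules and variance corrections for synthetic data were developed for parametric synthesis models (Raghunathan et al., 2003; Raab et al., 2016; Räisä et al., 2023). Closest to our goal are Awan and Cai (2020). Their private synthetic sample preserves an efficient estimator in a correctly specified model of fixed dimension, by cancelling its own simulation error. We use a sequential version of that idea. K. Wang et al. (2026) calibrate a regression coefficient without assuming a consistent generator, one target at a time and without a privacy guarantee. Cho et al. (2024) debias many plug-in estimators at once on the original data.

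Tilting a reference distribution towards noisy moments is well established (Hardt et al., 2012; Liu et al., 2021; H. Wang et al., 2023). The ridge-penalised tilt that we use is regularised maximum entropy estimation (Dudík et al., 2007). The query release literature, including the projection mechanism of Nikolov et al. (2013), bounds errors for very large workloads but does not identify their sampling distribution. Asiaee and Aryan (2026) use maximum entropy calibration for causal inference. For $k$ general bounded moments, the privacy term in their bound is negligible only when $k$ is small relative to $n\varepsilon^2$. Afzali et al. (2026) privately produce $m$ records that are close in total variation to a genuine sample, from a learner with total variation error of order $1/m$.

**Contributions.** We give a generator-agnostic strategy with a finite-sample coupling guarantee (Theorem 1). The bound involves only the KL error of the generator and the privacy level. It is free of the sample size, the sample space and the number of analyses. For smooth functions of bounded means, it yields uncorrected inference for almost all analyses in a pre-specified catalogue, provided that $\bar\kappa=o(\varepsilon^2)$ and $\varepsilon$ is bounded (Corollary 1). To our knowledge, no earlier private method gives nominal coverage at real-data length for general catalogues with more than $n$ analyses. A lower bound shows that, when $n\varepsilon^2\to\infty$, the condition on the generator is exact, and that "almost all" cannot be replaced by "all" (Theorem 2 and Corollary 2).

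Section 2 gives the set-up, Section 3 the strategy and its properties, and Section 4 the lower bounds. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Notation and Set-Up

The original data $O=(O_1,\dots,O_n)$ are i.i.d. from a distribution $P$ on a standard Borel space. The generator is a fixed distribution $Q$, with error $\kappa=\mathrm{KL}(P\|Q)$. A generator trained on other records is covered by conditioning on it. We release $S=(S_1,\dots,S_n)$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $\|V\|_{L_2}=(E\|V\|^2)^{1/2}$. The letter $C$ denotes a universal constant that may change between occurrences. For a dataset $x$ and a function $\Phi$, let $\bar\Phi(x)=n^{-1}\sum_i\Phi(x_i)$.

A procedure is *$\varepsilon$-Gaussian differentially private* ($\varepsilon$-GDP) if distinguishing its outputs on two datasets that differ in one record is at least as hard as distinguishing $N(0,1)$ from $N(\varepsilon,1)$. We use three facts from Dong et al. (2022).

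- Adding $N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity $a$ is $(a/\sigma)$-GDP.
- Post-processing preserves GDP.
- Under $\varepsilon$-GDP, the output laws on neighbouring datasets have KL divergence at most $\varepsilon^2/2$.

A *catalogue* consists of analyses $j=1,\dots,k$ and weights $\pi_j\ge0$ summing to one, all chosen without using $O$. Analysis $j$ has a measurable vector of features $\Phi_j$, scaled so that its range has diameter at most 1. The stacked map
$$\Phi=(\sqrt{\pi_1}\,\Phi_1,\dots,\sqrt{\pi_k}\,\Phi_k)$$
takes values in some $\mathbb R^d$ and satisfies
$$\|\Phi(o)-\Phi(o')\|\le1\quad\text{for all }o,o'.\tag{1}$$
Neither $k$ nor $d$ is restricted.

Let $K\ge1$. Analysis $j$ is *$K$-regular* at $P$ if there are $K$-Lipschitz functions $g_j$ and $s_j\ge1/K$ on the closed ball of radius $1/K$ around $E_P\Phi_j$ with the following property. Whenever $\bar\Phi_j(x)$ lies in this ball, the analysis reports the estimate $g_j(\bar\Phi_j(x))$ and the standard error $s_j(\bar\Phi_j(x))/\sqrt n$. Its target is $\theta_j=g_j(E_P\Phi_j)$.

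Let $T_j(x)$ be the estimation error divided by the reported standard error, set to $+\infty$ when undefined. For a random dataset $X$, let $\beta_j(X)$ be the Kolmogorov distance between the law of $T_j(X)$ and $N(0,1)$. The coverage of a Wald interval is then within $2\beta_j(X)$ of its nominal level.

**Population mean.** For a bounded variable, the features are the variable and its square. The analysis is regular when the variance is bounded away from zero. For a proportion, the variable alone suffices.

**Linear regression coefficient.** For least squares with a bounded outcome and a fixed number of bounded regressors, take all monomials of degree at most four. These determine the coefficient and its sandwich standard error. The analysis is regular when the smallest eigenvalue of the regressors' second moment matrix and the asymptotic variance are bounded away from zero. A catalogue may contain every such regression that can be formed from the columns of a table, however many columns there are.

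## 3 Methodology

### 3.1 Debiasing strategy

Choose a privacy level $0<\mu\le1/2$ and set
$$\tau=\frac1{2n\mu^2}.$$
For a target $y\in\mathbb R^d$, define
$$\lambda(y)=\arg\max_\lambda\Big\{\lambda^\top y-\log E_Qe^{\lambda^\top\Phi}-\frac\tau2\|\lambda\|^2\Big\}.$$
Let $Q_y$ be the reweighted generator with density proportional to $e^{\lambda(y)^\top\Phi}$ with respect to $Q$, and let $m(y)=E_{Q_y}\Phi$.

**Algorithm 1.**

1. Draw $Z\sim N(0,I_d)$ and compute $y_1=\bar\Phi(O)+Z/(n\mu)$.
2. For $i=1,\dots,n$, draw $S_i\sim Q_{y_i}$. If $i<n$, set
$$y_{i+1}=y_i-\frac{\Phi(S_i)-m(y_i)}{n-i}.$$
3. Release $S_1,\dots,S_n$.

Only step 1 uses the original data. In step 2, the simulation error of each record is spread over the targets of the records still to be drawn.

### 3.2 Error decomposition

Write $W(x)=\sqrt n\{\bar\Phi(x)-E_P\Phi\}$, and let
$$\Sigma=\mathrm{Cov}_P(\Phi),\qquad A=\Sigma(\Sigma+\tau I)^{-1}.$$

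**Proposition 1.** *Assume (1) and $\kappa\le\mu^2\le1/4$. On an extension of the probability space there is a sample $O'\sim P^n$, independent of $(O,Z)$, such that $n^{-1}\sum_i\Pr(S_i\ne O_i')\le4\mu$ and*
$$W(S)=A\,W(O)+\sqrt{2\tau}\,AZ+(I-A)\,W(O')+R,\qquad\|R\|_{L_2}\le\frac{\sqrt\kappa}\mu+43\sqrt\mu.\tag{2}$$

The three leading terms are the original sampling error, the privacy noise and the simulation error. They are independent, and their covariances add up to
$$A^2\Sigma+2\tau A^2+(I-A)^2\Sigma=\Sigma(\Sigma^2+2\tau\Sigma+\tau^2I)(\Sigma+\tau I)^{-2}=\Sigma.\tag{3}$$
This is exactly the covariance obtained with real data, and it is the reason for our choice of $\tau$.

Along eigenvectors of $\Sigma$ with eigenvalue far above $\tau$, the synthetic means follow the original means. Along those with eigenvalue far below $\tau$, they follow an independent sample, which the generator can supply with negligible bias. In between, the privacy noise provides the variance that shrinkage would otherwise remove.

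### 3.3 Properties

The leading terms of (2) match more than a covariance. They can be coupled with the error of a single genuine sample, even when $d\gg n$ and that error is far from Gaussian as a vector.

**Theorem 1.** *Assume (1) and $0<\mu\le1/2$. Algorithm 1 is $\mu$-GDP for every $Q$. If $\kappa\le\mu^2$, then on an extension of the probability space there is a sample $O^*\sim P^n$ such that*
$$\sqrt n\,\big\|\bar\Phi(S)-\bar\Phi(O^*)\big\|_{L_2}\le\Delta:=\frac{\sqrt\kappa}\mu+C\mu^{2/5},\qquad\frac1n\sum_{i=1}^n\Pr(S_i\ne O_i^*)\le7\mu.$$

For a catalogue, the first bound reads
$$\sum_j\pi_j\,nE\big\|\bar\Phi_j(S)-\bar\Phi_j(O^*)\big\|^2\le\Delta^2.\tag{4}$$
The same $O^*$ serves all analyses, so the coupling also captures the dependence between their results.

**Corollary 1.** *Under the conditions of Theorem 1, if all analyses are $K$-regular at $P$, then*
$$\sum_j\pi_j\beta_j(S)\le\sum_j\pi_j\beta_j(O)+5K^2\Delta^{2/3}+\frac{8K^2}n.$$
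*Given a budget $\varepsilon\le1/2$ and a known positive bound $\bar\kappa$ with $\kappa\le\bar\kappa\le\varepsilon^2$, the choice $\mu=\min(\varepsilon,\bar\kappa^{5/14})$ is $\varepsilon$-GDP and gives*
$$\Delta\le\sqrt{\bar\kappa}/\varepsilon+C\bar\kappa^{1/7}.$$

Suppose that $K$ is fixed, that $\bar\kappa=o(\varepsilon^2)$, and that the analyses are valid on real data in the sense that $\sum_j\pi_j\beta_j(O)\to0$. By Markov's inequality, uncorrected intervals computed from $S$ then have asymptotically nominal coverage outside a set of analyses of vanishing weight. Outside such a set, (4) also shows that the ratio of synthetic to real-data interval length tends to one in probability. The distribution, the generator and the catalogue may all change with $n$.

**Practical implications.** At a fixed budget, any known sequence $\bar\kappa\to0$ will do, for instance $1/\log\log n$. The analyst needs no correction factor. The data holder needs neither influence curves nor conditional sampling.

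Sample splitting has no first-order cost. Suppose that an $\varepsilon$-GDP training method has KL error tending to zero in probability at some known rate, with $\varepsilon$ fixed. Train it on $n_0$ records, with $n_0\to\infty$ and $n_0=o(n)$, and debias with the other $n$. Each record enters one stage only, so the release is $\varepsilon$-GDP. Its efficiency relative to all $n+n_0$ real records tends to one.

For small catalogues the strategy also reproduces the original estimates. By (2), $W(S)-W(O)-R$ has mean zero and covariance $2\tau A$, whose trace is at most $d/(n\mu^2)$.

Finally, features may take values in a compact subset of a Hilbert space. Running the algorithm on a finite-dimensional orthogonal projection that is uniformly within $1/n$ of $\Phi$ adds at most $2/\sqrt n$ to $\Delta$. In particular, Theorem 1 bounds the maximum mean discrepancy between $S$ and $O^*$ for any chosen continuous kernel on a compact metric space.

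## 4 Limits of Debiasing

The following bounds apply to every private procedure, whether or not it outputs synthetic data. The procedure may know $Q$.

Records lie in $\{0,1\}^k$, and the targets are the $k$ coordinate proportions $p_j$. Call an estimate $\hat p_j$ *$z$-accurate* if
$$|\hat p_j-p_j|\le z\sqrt{p_j(1-p_j)/n}.$$

**Theorem 2.** *Fix $c,z>0$ and $\gamma\in(0,1)$. There are $c_0,C_0>0$, depending only on $(c,z,\gamma)$, such that the following hold for all $n\ge C_0$ and $\varepsilon>0$.*

*(a) If $n\varepsilon^2\ge C_0$, there are a number $k$ and a generator $Q$ with this property. For every $\varepsilon$-GDP estimator there is a $P$ with $\mathrm{KL}(P\|Q)\le c\varepsilon^2$ and all $p_j\in[c_0,3/4]$ such that*
$$\frac1k\sum_{j=1}^k\Pr(\hat p_j\text{ is }z\text{-accurate})\le\gamma.$$

*(b) Let $k\ge C_0n\varepsilon^2$ and let $Q$ be uniform. For every $\varepsilon$-GDP estimator there are an index $j$ and a $P$, with $\mathrm{KL}(P\|Q)\le C_0/n$ and all proportions in $[1/2,3/4]$, such that $\Pr(\hat p_j\text{ is }z\text{-accurate})\le\gamma$.*

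Part (b) shows that some analysis can fail even when the generator converges at the parametric rate. The averaging in Corollary 1 is therefore needed. Part (a) holds for arbitrarily small $c$, which makes the threshold exact.

To state this, call a sequence $(\bar\kappa_n,\varepsilon_n)$ *feasible* if the following holds for every $K$ and every sequence of generators and catalogues. There are $\varepsilon_n$-GDP procedures that release $n$ synthetic records and satisfy
$$\sum_j\pi_j\beta_j(S)\le\sum_j\pi_j\beta_j(O)+o(1),$$
uniformly over those $P$ with $\mathrm{KL}(P\|Q)\le\bar\kappa_n$ at which all analyses are $K$-regular.

**Corollary 2.** *Let $\bar\kappa_n>0$, and let $\varepsilon_n$ be bounded with $n\varepsilon_n^2\to\infty$. Then $(\bar\kappa_n,\varepsilon_n)$ is feasible if and only if $\bar\kappa_n/\varepsilon_n^2\to0$.*

## 5 Discussion

For large catalogues of smooth analyses, the accuracy required of a generator is set by the privacy budget and not by the sample size. With a fixed budget and a known error bound, KL consistency is both necessary and sufficient. Reconstruction attacks are avoided because the synthetic data follow the original sample closely in only $O(n\mu^2)$ directions.

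The guarantee has several limitations. It concerns a catalogue and weights fixed in advance, and says nothing about an analysis selected after inspecting the release. Features must be bounded. Estimators with flexibly learned nuisance functions, which Decruyenaere et al. (2024b) allow under rate conditions, are not covered in general. The generator must be independent of the debiasing sample, and tuning uses an upper bound on its KL error. That error is infinite if the generator misses part of the support of $P$.

We also treat expectations under $Q$ and draws from its tilts as exact. Each tilt solves a strongly concave problem, but we have not bounded the number of generator calls needed to approximate it. We do not claim that the exponent $2/5$ is optimal, and we report no experiments. The constants in our bounds are too large to certify coverage at moderate sample sizes.

## A Appendix

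Subtracting a constant vector from $\Phi$ shifts every $y_i$ by that vector and leaves the output of Algorithm 1 unchanged. In A.1–A.5 we may therefore assume $E_P\Phi=0$. Then (1) gives $\|\Phi(o)\|\le1$ for every $o$, and $\operatorname{tr}\Sigma\le1$. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.1 Elementary properties of the reweighted generator

Put
$$\Lambda(\lambda)=\log E_Qe^{\lambda^\top\Phi},\qquad D_y(\lambda)=\lambda^\top y-\Lambda(\lambda)-\tfrac\tau2\|\lambda\|^2,\qquad F(y)=\max_\lambda D_y(\lambda).$$
The function $F$ is the conjugate of a smooth, strongly convex function. With $\Sigma_y=\mathrm{Cov}_{Q_y}(\Phi)$, we thus have
$$\nabla F(y)=\lambda(y),\qquad H(y):=\nabla^2F(y)=(\Sigma_y+\tau I)^{-1},\qquad m(y)=y-\tau\lambda(y).$$
In particular, $\lambda(\cdot)$ is $1/\tau$-Lipschitz.

Let $B=(\Sigma+\tau I)^{-1}$, so that $A=I-\tau B$. Define the linearisation error
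$$r(y)=m(y)-Ay=\tau\{By-\lambda(y)\}.$$
Its Jacobian $\tau B-\tau H(y)$ is a difference of two symmetric matrices that lie between $0$ and $I$. Hence $r$ is 1-Lipschitz.

**Lemma 1.** *Let $G\sim N(0,\sigma^2I)$, and let $w$ be a square-integrable random vector that may depend on $G$. Then*
$$E\,\mathrm{KL}(P\|Q_{G+w})\le\kappa+\frac{\sigma^2}{2\tau^2}+\frac{E\|w\|^2}{4\tau}.$$

*Proof.* Write $\lambda=\lambda(G+w)$ and $m=m(G+w)=\nabla\Lambda(\lambda)$. Since $E_P\Phi=0$, the divergence equals $\kappa+\Lambda(\lambda)$. We have $\lambda-G/\tau=(w-m)/\tau$, so convexity gives
$$\Lambda(\lambda)\le\Lambda(G/\tau)+\frac{m^\top(w-m)}\tau\le\Lambda(G/\tau)+\frac{\|w\|^2}{4\tau}.$$
By Jensen's inequality,
$$E\Lambda(G/\tau)\le\log E_Q\exp\{\sigma^2\|\Phi\|^2/(2\tau^2)\}\le\sigma^2/(2\tau^2).\qquad\square$$

### A.2 Dimension-free linearisation

**Lemma 2.** *Let $y=G+\sum_lc_l\Phi(X_l)$ be a finite sum, where $G\sim N(0,\sigma^2I)$ and the $X_l\sim P$ are mutually independent and the $c_l$ are constants. Suppose that, for some $0<v\le\tau$,*
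$$\sigma^2\le\tau v,\qquad\sum_lc_l^2\le v,\qquad\max_l|c_l|\le v.$$
*Then, with $\rho=v/\tau$,*
$$E\|r(y)\|^2\le2\tau\kappa+9v\sqrt{\kappa+\rho}.$$

*Proof.* Since $D_y$ is $\tau$-strongly concave, $\|r(y)\|^2\le2\tau\{F(y)-D_y(By)\}$. Using $\tau B^2=B-B\Sigma B$, this becomes
$$\frac{\|r(y)\|^2}{2\tau}\le\Big\{F(y)-\tfrac12y^\top By\Big\}+\Big\{\Lambda(By)-\tfrac12y^\top B\Sigma By\Big\}.\tag{5}$$
We bound the expectation of each bracket.

*First bracket.* We add the terms of $y$ one at a time. The variational formula for KL divergence gives $0=E_P(\lambda^\top\Phi)\le\kappa+\Lambda(\lambda)$ for all $\lambda$. Hence $F(0)\le\kappa$.

A covariance matrix equals $\frac12E(JJ^\top)$, where $J$ is the difference of two independent copies. By (1), it follows that $\|\Sigma_u-\Sigma\|_1\le2\,\mathrm{TV}(Q_u,P)$.

Let $u$ be either $\sqrt t\,G$ with $t\in[0,1]$, or $G$ plus a partial sum of the terms $c_l\Phi(X_l)$. Lemma 1 gives $E\,\mathrm{KL}(P\|Q_u)\le\kappa+\rho$, and therefore
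$$E\|\Sigma_u-\Sigma\|_1\le\omega:=\sqrt{2(\kappa+\rho)}.$$
Now use $H(u)-B=H(u)(\Sigma-\Sigma_u)B$, together with $\|H(u)\|,\|B\|\le1/\tau$ and $\|B\Sigma\|\le1$. We obtain
$$E\operatorname{tr}H(u)\le\operatorname{tr}B+\omega/\tau^2,\qquad E\operatorname{tr}\{H(u)\Sigma\}\le\operatorname{tr}(B\Sigma)+\omega/\tau.\tag{6}$$

For the Gaussian term, the heat equation and (6) yield
$$EF(G)-F(0)=\frac{\sigma^2}2\int_0^1E\operatorname{tr}H(\sqrt t\,G)\,dt\le\frac{\sigma^2}2\operatorname{tr}B+\frac{\rho\omega}2.$$

For the other terms we use a Hessian comparison of the kind in Bach (2010). If $\|u'-u\|\le v$, then $\|\lambda(u')-\lambda(u)\|\le\rho$, and (1) gives $dQ_{u'}/dQ_u\ge e^{-\rho}$. A variance is a minimal mean squared deviation, so $\Sigma_{u'}\succeq e^{-\rho}\Sigma_u$. Hence $H(u')\preceq e^\rho H(u)$.

Let $u$ be the sum of $G$ and the terms before $l$. The vector $\Phi(X_l)$ is centred and independent of $u$, so Taylor's formula gives
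$$EF(u+c_l\Phi(X_l))-EF(u)\le\frac{c_l^2}2e^\rho E\operatorname{tr}\{H(u)\Sigma\}\le\frac{c_l^2}2\Big\{\operatorname{tr}(B\Sigma)+\frac{\omega+2\rho}\tau\Big\}.$$
The last step uses (6), $e^\rho-1\le2\rho$ and $\operatorname{tr}\{H(u)\Sigma\}\le1/\tau$.

Since $E(y^\top By)=\sigma^2\operatorname{tr}B+\sum_lc_l^2\operatorname{tr}(B\Sigma)$, summing these bounds gives
$$E\{F(y)-\tfrac12y^\top By\}\le\kappa+\rho\omega+\rho^2.\tag{7}$$

*Second bracket.* Fix a record $o$ and put $a=B\Phi(o)$. Then
$$q(o):=\mathrm{Var}(a^\top y)\le v\,a^\top(\Sigma+\tau I)a=v\,\Phi(o)^\top B\Phi(o)\le\rho.$$
Each summand satisfies $|c_la^\top\Phi(X_l)|\le\rho\le1$. For $|x|\le\rho$ we have $e^x\le1+x+(1+\rho)x^2/2$. By independence,
$$Ee^{a^\top y}\le\exp\{(1+\rho)q(o)/2\}\le1+\tfrac12q(o)+\tfrac32\rho^2,$$
where the last step uses $e^x\le1+x+x^2$ on $[0,1]$.

Integrating over $o\sim Q$ and using $\log x\le x-1$ gives $E\Lambda(By)\le\frac12E_Qq+\frac32\rho^2$. Because $0\le q\le\rho$, we have $E_Qq\le E_Pq+\rho\sqrt{\kappa/2}$. Also $E_Pq=E(y^\top B\Sigma By)$. Thus
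$$E\{\Lambda(By)-\tfrac12y^\top B\Sigma By\}\le\tfrac12\rho\sqrt{\kappa/2}+\tfrac32\rho^2.\tag{8}$$

Combining (5), (7) and (8),
$$E\|r(y)\|^2\le2\tau\kappa+v\big(2\omega+\sqrt{\kappa/2}+5\rho\big)\le2\tau\kappa+9v\sqrt{\kappa+\rho}.\qquad\square$$

### A.3 Derivation of Proposition 1

Let $G=Z/(n\mu)$, whose coordinates have variance $\sigma^2=2\tau/n$. Put
$$\zeta_i=\Phi(S_i)-m(y_i),\qquad N_i=n-i+1,\qquad v_i=\frac2{N_i},\qquad\rho_i=\frac{v_i}\tau=\frac{4\mu^2n}{N_i}.$$
Both $v_i$ and $\rho_i$ increase with $i$, and $\kappa\le\rho_1\le1$. From $s^{-2}\le2/s-2/(s+1)$ for $s\ge1$, we get
$$\frac1n+\sum_{l<i}\frac1{(n-l)^2}\le v_i.\tag{9}$$

*Coupling the records.* At step $i$, draw $(S_i,O_i')$ from the maximal coupling of $Q_{y_i}$ and $P$, conditionally on $O$, $Z$ and the earlier pairs. This leaves the law of the algorithm unchanged. The conditional law of $O_i'$ is always $P$, so $O'\sim P^n$ is independent of $(O,Z)$.

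The $\zeta_i$ are martingale differences of norm at most 1, and
$$y_i=G+\bar\Phi(O)-\sum_{l<i}\frac{\zeta_l}{n-l}.$$
By (9), $E\|y_i-G\|^2\le v_i$. Lemma 1 then gives
$$E\,\mathrm{KL}(P\|Q_{y_i})\le\kappa+2\mu^2+\mu^2n/N_i\le\rho_i.$$
Therefore $\Pr(S_i\ne O_i')\le\sqrt{\rho_i}$. Since $n^{-1}\sum_i\sqrt{\rho_i}\le4\mu$, the first claim follows.

The vector $\zeta_i-\Phi(O_i')$ is the conditionally centred version of $\Phi(S_i)-\Phi(O_i')$. These vectors are thus martingale differences, with
$$E\|\zeta_i-\Phi(O_i')\|^2\le\sqrt{\rho_i}.\tag{10}$$

*Linearising each step.* Suppose first that $\rho_i\le1$, and let
$$y_i'=y_1-\sum_{l<i}\frac{\Phi(O_l')}{n-l}.$$
By (10), $E\|y_i-y_i'\|^2\le v_i\sqrt{\rho_i}$. Lemma 2 applies to $y_i'$ with $v=v_i$: we have (9), $\sigma^2\le\tau v_i$, and all coefficients are at most $1/N_i$ in absolute value. It gives
$$E\|r(y_i')\|^2\le2\tau\kappa+13v_i\sqrt{\rho_i}.$$

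If $\rho_i>1$, use this bound for $y_1'=y_1$ instead, together with $E\|y_i-y_1\|^2\le v_i\le v_i\sqrt{\rho_i}$. Since $r$ is 1-Lipschitz, both cases yield
$$\|r(y_i)\|_{L_2}\le\sqrt{2\tau\kappa}+5v_i^{1/2}\rho_i^{1/4}=\frac{\sqrt\kappa}{\mu\sqrt n}+10\sqrt\mu\,n^{1/4}N_i^{-3/4}.$$
Using $\sum_{N=1}^nN^{-3/4}\le4n^{1/4}$, we conclude that
$$n^{-1/2}\sum_i\|r(y_i)\|_{L_2}\le\sqrt\kappa/\mu+40\sqrt\mu.\tag{11}$$

*Summing over the records.* We have $\Phi(S_i)=Ay_i+r(y_i)+\zeta_i$ and $\sum_iy_i=ny_1-\sum_{l<n}\zeta_l$. Hence
$$W(S)=\sqrt n\,Ay_1+\frac{(I-A)\sum_i\zeta_i}{\sqrt n}+\frac{A\zeta_n}{\sqrt n}+\frac{\sum_ir(y_i)}{\sqrt n}.$$
Here $\sqrt n\,y_1=W(O)+\sqrt{2\tau}Z$. By (10), replacing $\zeta_i$ by $\Phi(O_i')$ in the second term costs at most $2\sqrt\mu$ in $L_2$. Since $\|A\|\le\min(1,1/\tau)\le\tau^{-1/2}$, the third term has norm at most $\sqrt2\mu\le\sqrt\mu$. Together with (11), this proves (2). $\square$

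### A.4 Rotating an i.i.d. sample

The next lemma mixes Gaussian noise into selected directions of a sample mean while keeping the sample exactly i.i.d. Wasserstein central limit theorems (Zhai, 2018; Eldan et al., 2020; Fang et al., 2026) replace a sum by a Gaussian vector. We also need to retain the other, possibly non-Gaussian, directions and most of the records. The construction borrows the auxiliary velocity and positive-part jump rates of piecewise deterministic samplers (Bierkens et al., 2019).

**Lemma 3.** *Let $\Omega$ be a symmetric matrix that commutes with $\Sigma$ and vanishes on its kernel, and put $\delta=\operatorname{tr}(\Omega^2)/n$. Let $X\sim P^n$ and $U\sim N(0,I_d)$ be independent. On an extension of the probability space there is $X^*\sim P^n$ with*
$$\big\|W(X^*)-\cos(\Omega)W(X)-\sin(\Omega)\Sigma^{1/2}U\big\|_{L_2}\le\delta^{1/2}+\delta^{1/4}$$
*and $n^{-1}\sum_i\Pr(X_i^*\ne X_i)\le\delta^{1/2}$.*

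*Proof.* Let $\Psi=\Omega\Sigma^{-1/2}$, using the pseudoinverse. This matrix is symmetric, with $\Sigma^{1/2}\Psi=\Omega$ and $\Psi\Sigma\Psi=\Omega^2$.

Define a Markov process $(x_t,u_t)$ started at $(X,U)$. The vector $u$ moves according to $\dot u=-\Psi W(x)$. The $i$th record $x^i$ is replaced by $o$ at rate
$$n^{-1/2}\big[u^\top\Psi\{\Phi(o)-\Phi(x^i)\}\big]_+\,P(do).$$
Let $\nu(x,u)$ be the total jump rate. It is at most a constant times $\|u\|$, which grows at most linearly in time, so the process does not explode. We take $X^*=x_1$.

*Stationarity.* Since $a_+-(-a)_+=a$ and $E_P\Phi=0$,
$$\nu(x_t,u_t)-\nu(x_t,-u_t)=-u_t^\top\Psi W(x_t)=\frac d{dt}\frac{\|u_t\|^2}2.\tag{12}$$

Fix a horizon $T$, a number of jumps, and the sequence of indices that jump. A path is then specified by $u_0$, the ordered jump times, the initial records and the replacement records. As reference measure, take Lebesgue measure for $u_0$ and the times, and $P$ for each record. With $\varphi$ the standard normal density, the path has density
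$$\varphi(u_0)\exp\Big\{-\int_0^T\nu(x_t,u_t)\,dt\Big\}\prod_{\text{jump times }t}n^{-1/2}\big[u_t^\top\Psi\{\Phi(\text{new})-\Phi(\text{old})\}\big]_+.$$

Consider the reversed path $(x_{T-t},-u_{T-t})$, which solves the same differential equation between jumps. Reversal reverses the index sequence, reflects the times and permutes the records. It replaces $u_0$ by $-u_T$, which equals $-u_0$ plus a function of the times and records. It therefore preserves the reference measure.

Each jump factor is unchanged, because both $u$ and the increment change sign. By (12),
$$\varphi(u_0)\,e^{-\int_0^T\nu(x_t,u_t)dt}=\varphi(-u_T)\,e^{-\int_0^T\nu(x_t,-u_t)dt}.$$
So the reversed path has the same law as the original one. In particular, $(x_T,u_T)\sim P^n\otimes N(0,I)$ for every $T$.

*Dynamics of the mean.* Let $J$ be the difference of two independent copies of $\Phi$ under $P$, independent of $U$. It is symmetric, with $\|J\|\le1$ and $E(JJ^\top)=2\Sigma$. Hence
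$$E\{(u^\top\Psi J)_+J\}=\Sigma\Psi u=\Omega\Sigma^{1/2}u,\qquad E(U^\top\Psi J)_+^2=\operatorname{tr}(\Omega^2)=n\delta.\tag{13}$$
By stationarity, the expected number of jumps in $[0,1]$ is $\sqrt n\,E(U^\top\Psi J)_+\le n\sqrt\delta$. This proves the claim about the records.

Put $W_t=W(x_t)$ and $V_t=\Sigma^{1/2}u_t$. The drift of $W_t$ is $n^{-1}\sum_ih(u_t,x_t^i)$, where
$$h(u,o')=\int\big[u^\top\Psi\{\Phi(o)-\Phi(o')\}\big]_+\{\Phi(o)-\Phi(o')\}\,P(do).$$
At each fixed time the records are i.i.d. from $P$ and independent of $u_t$. By (13), the drift therefore equals $\Omega V_t+e_t$, with
$$E\|e_t\|^2\le n^{-1}E\|h(U,X_1)\|^2\le\delta.$$
Thus
$$dW_t=(\Omega V_t+e_t)\,dt+dM_t,\qquad dV_t=-\Omega W_t\,dt,$$
where $M$ is the compensated jump martingale. Each jump has squared norm at most $1/n$, so the trace of the quadratic variation of $M$ on $[0,1]$ has expectation at most $\sqrt\delta$.

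Applying the product rule to $\cos\{(1-t)\Omega\}W_t+\sin\{(1-t)\Omega\}V_t$ gives
$$W_1-\cos(\Omega)W_0-\sin(\Omega)V_0=\int_0^1\cos\{(1-t)\Omega\}\,(e_t\,dt+dM_t).$$
By Minkowski's inequality and the martingale isometry, the right side has $L_2$ norm at most $\delta^{1/2}+\delta^{1/4}$. $\square$

### A.5 Derivation of Theorem 1

By (1), $\bar\Phi(O)$ has sensitivity at most $1/n$. Step 1 of the algorithm is thus $\mu$-GDP, and the rest is post-processing. For the coupling we start from (2) and apply Lemma 3 twice.

*First application.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\tau\mu^{2/5}$. Since $\operatorname{tr}\Sigma\le1$, its rank is at most $2n\mu^{8/5}$. Moreover, $\|A(I-\Pi)\|\le\mu^{2/5}$.

Apply Lemma 3 on a separate probability space with $\Omega=(\pi/2)\Pi$, for which $\delta\le5\mu^{8/5}$. We have $\Pi\cos\Omega=0$ and $\Pi\sin\Omega=\Pi$. The resulting pair $(X^*,U)$ therefore satisfies
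$$\|\Pi\{W(X^*)-\Sigma^{1/2}U\}\|_{L_2}\le C\mu^{2/5}.$$
Using fresh randomness, draw $U_1$ from the conditional law of $U$ given $X^*=O$. Then $U_1\sim N(0,I)$, and $(O,U_1)$, $Z$ and $O'$ are mutually independent. Since $\|W(O)-\Sigma^{1/2}U_1\|_{L_2}\le2$, splitting along $\Pi$ gives
$$\|A\{W(O)-\Sigma^{1/2}U_1\}\|_{L_2}\le C\mu^{2/5}.\tag{14}$$

*Second application.* The vector
$$U_2=(\Sigma+2\tau I)^{-1/2}\big(\Sigma^{1/2}U_1+\sqrt{2\tau}Z\big)$$
is standard normal and independent of $O'$. Now let $\Omega=\arccos(I-A)$, which has eigenvalues in $[0,\pi/2]$ and vanishes on the kernel of $\Sigma$. Identity (3) says that $A^2(\Sigma+2\tau I)=\sin^2(\Omega)\Sigma$. Consequently,
$$A\big(\Sigma^{1/2}U_1+\sqrt{2\tau}Z\big)+(I-A)W(O')=\sin(\Omega)\Sigma^{1/2}U_2+\cos(\Omega)W(O').\tag{15}$$

On $[0,\pi/2]$ we have $x^2\le(\pi^2/4)(1-\cos x)$. Hence
$$\frac{\operatorname{tr}(\Omega^2)}n\le\frac{\pi^2\operatorname{tr}A}{4n}\le\frac{\pi^2}{4n\tau}\le5\mu^2.$$
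Lemma 3, applied to $(O',U_2)$, gives a sample $O^*\sim P^n$. The vector $W(O^*)$ is within $C\sqrt\mu$ of (15) in $L_2$, and $O^*$ differs from $O'$ in an expected fraction at most $\sqrt5\mu$ of the records.

Combining this with (2) and (14) yields
$$\|W(S)-W(O^*)\|_{L_2}\le\sqrt\kappa/\mu+C\mu^{2/5}.$$
The expected fraction of records in which $S$ and $O^*$ differ is at most $(4+\sqrt5)\mu\le7\mu$. $\square$

### A.6 Derivation of Corollary 1

We may assume $\Delta\le1$, since the first claim is otherwise trivial. Put $\xi_j=\sqrt n\|\bar\Phi_j(S)-\bar\Phi_j(O^*)\|$, so that $\sum_j\pi_jE\xi_j^2\le\Delta^2$ by (4).

On the ball in the definition of regularity, $|g_j-\theta_j|\le1$, and so $(g_j-\theta_j)/s_j$ is $2K^3$-Lipschitz. Both sample means lie in that ball if
$$\|\bar\Phi_j(O^*)-E_P\Phi_j\|\le\frac1{2K}\qquad\text{and}\qquad\xi_j\le\frac{\sqrt n}{2K}.$$
In that case $|T_j(S)-T_j(O^*)|\le2K^3\xi_j$. For $t>0$, Markov's inequality gives
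$$\Pr\{|T_j(S)-T_j(O^*)|\le t\}\ge1-\frac{4K^6E\xi_j^2}{t^2}-\frac{4K^2(1+E\xi_j^2)}n.$$

The normal distribution function is 1-Lipschitz, and $O^*$ has the same law as $O$. Therefore
$$\sum_j\pi_j\beta_j(S)\le\sum_j\pi_j\beta_j(O)+t+\frac{4K^6\Delta^2}{t^2}+\frac{8K^2}n.$$
Taking $t=K^2\Delta^{2/3}$ proves the first claim.

For the second, the stated $\mu$ satisfies $\bar\kappa\le\mu^2\le\varepsilon^2$. It also satisfies $\sqrt{\bar\kappa}/\mu\le\sqrt{\bar\kappa}/\varepsilon+\bar\kappa^{1/7}$ and $\mu^{2/5}\le\bar\kappa^{1/7}$. $\square$

### A.7 Derivation of Theorem 2 and Corollary 2

That the cost of privately estimating $k$ proportions grows with $k$ is familiar from fingerprinting arguments (Bun et al., 2014). We need a version that controls coverage within a small KL ball. We prove it by confining the signal to a subpopulation.

*The family.* Set
$$L=\lceil2/\gamma\rceil,\qquad a=36L^2z^2,\qquad h=3z/\sqrt{n\alpha},$$
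where the constant $\alpha\in(0,1]$ is chosen below. Take $n$ large enough that $Lh\le1/4$.

For $t\in\{0,1,\dots,L\}^k$, define $P_t$ as follows. Draw a latent $b\sim\mathrm{Bernoulli}(\alpha)$. If $b=0$, the record is zero. If $b=1$, its coordinates are independent $\mathrm{Bernoulli}(1/2+t_jh)$ variables. Then
$$p_j=\alpha(1/2+t_jh)\in[\alpha/2,3\alpha/4].$$
Take $Q=P_0$. Bounding each Bernoulli KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_t\|Q)\le4\alpha h^2\sum_jt_j^2\le\frac an\,\#\{j:t_j\ne0\}.\tag{16}$$

Define the events
$$\mathcal E_{j,l}=\Big\{|\hat p_j-\alpha(1/2+lh)|\le z\sqrt{\alpha/n}\Big\}.$$
For fixed $j$ they are disjoint, because $\alpha h=3z\sqrt{\alpha/n}$. Under $P_t$, $z$-accuracy of $\hat p_j$ implies $\mathcal E_{j,t_j}$.

*An information bound.* Let $\mathbf b$ collect the $n$ latent indicators, and let $Y_j$ be the $j$th column of the data. Write $\mathcal I_j(t)=\mathrm{MI}(Y_j;\hat p\mid\mathbf b)$ for the conditional mutual information under $P_t$. Given $\mathbf b$, the columns are independent, and so are the rows. The chain rule therefore gives
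$$\sum_j\mathcal I_j(t)\le\mathrm{MI}(O;\hat p\mid\mathbf b)\le\sum_i\mathrm{MI}(O_i;\hat p\mid O_{-i},\mathbf b)\le\frac{n\alpha\varepsilon^2}2.\tag{17}$$
For the last step, a row with $b_i=0$ is constant and contributes nothing. Any other row contributes at most $\varepsilon^2/2$, by privacy and convexity of KL divergence.

*Changing one coordinate.* Suppose that $t'$ differs from $t$ only in coordinate $j$. The likelihood ratio $\ell$ of $(\mathbf b,O)$ under $t'$ against $t$ depends only on $(\mathbf b,Y_j)$, and $E_t(\ell\mid\mathbf b)=1$. Moreover,
$$E_t\ell^2\le\big(1+\tfrac{16}3\alpha L^2h^2\big)^n\le e^{2a}.$$
For any event $\mathcal E$ determined by $\hat p$, the Cauchy–Schwarz and Pinsker inequalities give
$$\Pr\nolimits_{t'}(\mathcal E)-\Pr\nolimits_t(\mathcal E)=E_t\big[\ell\,\{\Pr\nolimits_t(\mathcal E\mid\mathbf b,Y_j)-\Pr\nolimits_t(\mathcal E\mid\mathbf b)\}\big]\le e^a\sqrt{\mathcal I_j(t)/2}.$$

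Let $t^{j,l}$ be $t$ with coordinate $j$ replaced by $l$. By disjointness of the events $\mathcal E_{j,l}$, Jensen's inequality and (17), every $t$ satisfies
$$\frac1{kL}\sum_{j=1}^k\sum_{l=1}^L\Pr\nolimits_{t^{j,l}}(\mathcal E_{j,l})\le\frac\gamma2+e^a\sqrt{\frac{n\alpha\varepsilon^2}{4k}}.\tag{18}$$

*Part (a).* Take $k=\lfloor cn\varepsilon^2/a\rfloor$, which is at least $cn\varepsilon^2/(2a)$ once $n\varepsilon^2$ is large. By (16), every $P_t$ has $\mathrm{KL}(P_t\|Q)\le c\varepsilon^2$. The last term of (18) is at most $e^a\sqrt{\alpha a/(2c)}$. Choose $\alpha$ to make this at most $\gamma/2$, and put $c_0=\alpha/2$.

Average (18) over $t$ uniform on $\{1,\dots,L\}^k$. For each $j$, the vector $t^{j,l}$ with uniform $l$ is again uniform. Hence some $t$ satisfies $k^{-1}\sum_j\Pr_t(\mathcal E_{j,t_j})\le\gamma$.

*Part (b).* Take $\alpha=1$, so that $Q$ is uniform, and apply (18) at $t=0$. If $k\ge e^{2a}n\varepsilon^2/\gamma^2$, the right side is at most $\gamma$, and so is one of the probabilities on the left. The corresponding distribution has only one nonzero $t_j$. By (16), its KL divergence from $Q$ is at most $a/n$. $\square$

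*Corollary 2.* If $\bar\kappa_n/\varepsilon_n^2\to0$, apply Corollary 1 with budget $\min(\varepsilon_n,1/2)$.

Otherwise, $\bar\kappa_n\ge c\varepsilon_n^2$ along a subsequence, for some $c>0$. Use Theorem 2(a) with $z=2$ and $\gamma=1/2$. As catalogue, take the $k$ sample proportions with equal weights and their usual standard errors. These analyses are $K$-regular for a $K$ that depends only on $c_0$, and $\max_j\beta_j(O)\to0$ by the Berry–Esseen theorem.

If $|T_j(S)|\le1.96$, the synthetic proportion is within $n^{-1/2}$ of $p_j$. For large $n$ its reported standard error is then at most $2/1.96$ times $\sqrt{p_j(1-p_j)/n}$, so it is 2-accurate. For every private procedure, some admissible $P$ thus makes the average coverage of the 95% intervals at most $1/2$. This forces $k^{-1}\sum_j\beta_j(S)\ge1/5$, and the sequence is not feasible. $\square$
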